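\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Random Walks and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F05, 60G50, 11K06 (primary), 60E10, 42A38 (secondary)}
\keywords{Benford's Law, random walk, inverse gamma distribution, slow variation, Runge's theorem}

\begin{document}

\begin{abstract}
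Benford's Law predicts that small leading digits are more common than large ones. Products of independent, identically distributed random variables usually converge to this law, while their sums do not if the variance is finite. We settle the question for sums with an arbitrary step distribution $X$ on the real line. The sums converge in distribution to Benford's Law if and only if $X$ is unbounded and the law of $X$ given $|X|>x$ converges to it as $x\to\infty$. This forces all moments of positive order to be infinite. Even then, the path of the walk is almost surely not a Benford sequence. The main step shows that if the sums of $1,2,\dots,N$ independent copies of a variable are all nearly Benford, with $N$ large, then the variable is spread over many orders of magnitude. We also show that, among nonnegative steps with tail $O(x^{-\alpha})$, where $0<\alpha\le 1/2$, inverse gamma steps minimize the limit superior of the deviation from Benford's Law, up to a factor depending only on the base.
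\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix an integer base $B\ge 2$. The \emph{significand} of a real number $y\neq 0$ is the unique $S_B(y)\in[1,B)$ for which $|y|/S_B(y)$ is an integer power of $B$. We put $S_B(0)=0$.

\begin{defn}[Benford's Law]
A real random variable $Y$ is Benford if $\prob{S_B(Y)\le s}=\log_B s$ for all $s\in[1,B)$. Random variables $Y_n$ converge to Benford's Law if
\begin{equation}
\lim_{n\to\infty}\prob{S_B(Y_n)\le s} \ = \ \log_B s \qquad\text{for all } s\in[1,B).
\end{equation}
A sequence of numbers $(y_n)$ is Benford if $\{n: S_B(y_n)\le s\}$ has natural density $\log_B s$ for all $s\in[1,B)$.
\end{defn}

A digit test can expose fraud only if we know how the digits of honest data behave. For this reason the deviation from Benford's Law has been computed for several standard families: the exponential by Engel and Leuenberger \cite{EL}, the Weibull by Cuff, Lewis and Miller \cite{CLM}, and the inverse gamma by Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend \cite{InvGamma}. The last paper, prompted by fabricated protein structures, finds that the inverse gamma distribution is close to Benford when its shape parameter $\alpha$ is small.

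The parameter $\alpha$ is also the tail index, which governs the behavior of sums. Indeed, for $\alpha=1/2$ the inverse gamma distribution is a stable law, so the deviation computed in \cite{InvGamma} is, up to rescaling, that of a total of any number of such terms. Many of the figures submitted to digit tests are totals. This suggests two questions. When does adding independent terms produce Benford's Law? When does it preserve the law?

For multiplication the answers are known. A product of independent nonzero factors is Benford as soon as one factor is, and there is a necessary and sufficient condition for products to converge to Benford's Law; see Miller and Nigrini \cite{MN} and Chenavier, Mass\'e and Schneider \cite{CMS}. Less is known for addition. Schatte \cite{Sch1,Sch2} studied sums whose significands do not converge, and recovered the logarithmic law through summation methods. Berger and Hill \cite[Chapter 8]{BH2} proved that a random walk with steps of finite variance does not converge to Benford's Law, and that its path is almost surely not Benford. To our knowledge no criterion was known for general steps. One cannot simply rule out the possible limit laws, because some infinitely divisible laws are exactly Benford (see Section \ref{sec:examples}).

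We answer both questions for identically distributed terms, with no assumption on their signs, moments or smoothness. The answer also bears on the popular belief that Benford data must cover many orders of magnitude. For a single variable, large spread is neither necessary nor sufficient \cite{BH1,BH3}. We show that it becomes necessary once the law is required to survive repeated addition.

\subsection{Results}

Let $\T=\R/\Z$, and write $\ell(y)=\log_B|y| \bmod 1$ for $y\ne0$.

\begin{defn}
The deviation and the concentration of a real random variable $Y$ are
\begin{equation}
D(Y) \ := \ \sup_{A}\big|\prob{Y\neq0,\ \ell(Y)\in A}-|A|\big|,
\qquad
\kappa(Y) \ := \ \sup_{x>0}\prob{x<|Y|\le Bx},
\end{equation}
where $A$ runs over the arcs of $\T$, including $\T$ itself. A digit function is a function $f$ on $\R$ with $f(0)=0$ and $f(y)=G(\ell(y))$ for $y\ne0$, where $G$ is continuous on $\T$. Its mean is $\bar f:=\int_\T G$.
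\end{defn}

Both $D$ and $\kappa$ are unchanged when $Y$ is rescaled. For positive $Y$, the deviation is within a factor of $2$ of the one used in \cite{InvGamma}. By the usual reduction to equidistribution modulo $1$ (see \cite{Dia,BH2}), the following statements are equivalent: $Y_n$ converges to Benford's Law; $D(Y_n)\to0$; and $\E f(Y_n)\to\bar f$ for every digit function $f$. Since $G$ is uniformly continuous, we also have
\begin{equation}\label{eq:ratio}
\E f(Y_n')-\E f(Y_n) \ \to \ 0 \qquad\text{whenever } |Y_n'/Y_n|\to1 \text{ in probability.}
\end{equation}

Throughout, $X,X_1,X_2,\dots$ are independent, identically distributed real random variables, and
\begin{equation}
W_n \ := \ X_1+\dots+X_n,\qquad M_n \ := \ \max_{k\le n}|X_k|,\qquad T(x) \ := \ \prob{|X|>x}.
\end{equation}
The tail $T$ is \emph{slowly varying} if it is positive and $T(cx)/T(x)\to1$ as $x\to\infty$ for every $c>0$. As $T$ is monotone, it suffices to check one value $c\neq1$. Our main result is the following.

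\begin{thm}\label{thm:walk}
For every real random variable $X$, the following are equivalent.
\begin{enumerate}
\item The sums $W_n$ converge to Benford's Law.
\item The maxima $M_n$ converge to Benford's Law.
\item $X$ is unbounded, and for all $s\in[1,B)$,
\begin{equation}\label{eq:tailBenford}
\lim_{x\to\infty}\prob{S_B(X)\le s \ \big|\ |X|>x} \ = \ \log_B s.
\end{equation}
\end{enumerate}
These conditions imply that $T$ is slowly varying, and so $\E|X|^\alpha=\infty$ for every $\alpha>0$.
\end{thm}

Thus addition produces Benford's Law in the limit only when the law is already present in the largest steps. This does happen, for instance if $T(x)=1/\log x$ for large $x$. Theorem \ref{thm:walk} rests on our answer to the second question.

\begin{thm}\label{thm:array}
Let $Y_1,Y_2,\dots$ be any real random variables. Take $j$ independent copies of $Y_n$, and let $W_{n,j}$ be their sum and $M_{n,j}$ their largest modulus. Let $Q_n(u):=\inf\{x:\prob{|Y_n|\le x}\ge u\}$ be the quantile function of $|Y_n|$. The following are equivalent, all limits being as $n\to\infty$.
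\begin{enumerate}
\item For each $j\ge1$, $W_{n,j}$ converges to Benford's Law.
\item For each $j\ge1$, $M_{n,j}$ converges to Benford's Law.
\item For all $0\le u<v\le1$, if $U$ is uniform on $(u,v)$ then $Q_n(U)$ converges to Benford's Law.
\end{enumerate}
These conditions imply that $\kappa(Y_n)\to0$.
\end{thm}

In other words, Benford's Law survives addition exactly when it holds separately in every range of percentiles.

\begin{cor}\label{cor:finite}
\leavevmode
\begin{enumerate}
\item For every $\eta>0$ there are $N$ and $\epsilon>0$, depending only on $\eta$ and $B$, such that $\max_{j\le N}D(W_j)<\epsilon$ implies $\kappa(X)\le\eta$.
\item There is no real random variable $X$ for which every $W_n$ is Benford.
\item For every $\alpha>0$ there is $c(\alpha,B)>0$ such that $\limsup_n D(W_n)\ge c(\alpha,B)$ whenever $\E|X|^\alpha<\infty$.
\end{enumerate}
\end{cor}

For paths, heavy tails make no difference.

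\begin{thm}\label{thm:path}
For every real random variable $X$, the sequence $(W_n)$ is almost surely not Benford.
\end{thm}

The constants in Corollary \ref{cor:finite} come from compactness and are not explicit. For nonnegative steps we can find the true order of the smallest deviation, and it is attained by the inverse gamma density $\beta^\alpha x^{-\alpha-1}e^{-\beta/x}/\Gamma(\alpha)$. Put
\begin{equation}
\Lambda(\alpha) \ := \ \left|\Gamma\left(1+\frac{2\pi i}{\alpha\log B}\right)\right| \ \sim \ \frac{2\pi}{\sqrt{\alpha\log B}}\exp\left(-\frac{\pi^2}{\alpha\log B}\right)\qquad(\alpha\to0).
\end{equation}

\begin{thm}\label{thm:positive}
Let $X\ge0$.
\begin{enumerate}
\item If $T(x)=O(x^{-\alpha})$ with $0<\alpha<1$, then $\limsup_n D(W_n)\ge\Lambda(\alpha)/2$.
\item If $X$ is inverse gamma with shape $\alpha\le1/2$ and any scale $\beta$, then $\lim_n D(W_n)$ exists and is at most $C_B\Lambda(\alpha)$, where $C_B$ depends only on $B$.
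\item The sum of $1/n$ over all $n$ for which $W_n$ is Benford is finite.
\end{enumerate}
\end{thm}

The main difficulty is to show that condition (1) of Theorem \ref{thm:array} forces $\kappa(Y_n)\to0$. A bias created at one order of magnitude might be cancelled by the others, and with steps of both signs the sums move between orders of magnitude in both directions. Our approach is to regard the numbers $\lim_n\E f(W_{n,j})$ as the values of a linear functional on the monomials $w^j$. If $\bar f=1$, Benford's Law says that this functional is $P\mapsto\int_0^1P'(w)\,dw$. We show that if some order of magnitude keeps a positive mass, then for a suitable $f$ the functional is controlled by $P'$ on a compact set that misses a vertical line between $0$ and $1$. Runge's theorem then gives a contradiction.

In Section \ref{sec:series} we construct $f$ as a lacunary series. In Section \ref{sec:conc} we use it to bound the concentration and prove Theorem \ref{thm:array}. Section \ref{sec:walks} contains the proofs of Theorem \ref{thm:walk}, Corollary \ref{cor:finite} and Theorem \ref{thm:path}, and Section \ref{sec:examples} gives examples. Theorem \ref{thm:positive} needs a different method and is proved in Appendix \ref{app:positive}.

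\section{Series representation for a test function}\label{sec:series}

We first introduce the property of functionals that we shall track.

\begin{defn}
Let $\lambda\in\R$. A linear functional $L$ on the complex polynomials avoids $\lambda$ if there are a constant $C$ and a compact set $K\subset\C$, disjoint from the line $\Re w=\lambda$, such that
\begin{equation}
|L(P)| \ \le \ C\max_{w\in K}|P'(w)|\qquad\text{for every polynomial } P.
\end{equation}
\end{defn}

A finite sum of functionals that avoid $\lambda$ again avoids $\lambda$.

\begin{lem}\label{lem:avoid}
\leavevmode
\begin{enumerate}
\item Let $p\in\R$ and $0<\rho<|p-\lambda|$. If $d_k=O(\rho^k)$, then $L(P)=\sum_{k\ge1}d_kP^{(k)}(p)/k!$ avoids $\lambda$.
\item The functional $P\mapsto P(1)-P(0)$ avoids no $\lambda\in(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), take $\rho<\rho'<|p-\lambda|$ and let $K$ be the disc $|w-p|\le\rho'$. Cauchy's estimate gives $|P^{(k)}(p)|/k!\le(\rho')^{1-k}\max_K|P'|$, and we sum a geometric series.

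For (2), let $K$ be compact and disjoint from the line $\Re w=\lambda$. Choose two closed rectangles, one strictly on each side of the line, whose interiors cover $K\cup\{0,1\}$. Their union has connected complement. By Runge's theorem there are polynomials $P_n$ tending uniformly to $0$ on the left rectangle and to $1$ on the right one. Then $\max_K|P_n'|\to0$, while $P_n(1)-P_n(0)\to1$.
\end{proof}

The Fourier transform of a finite real measure $\sigma$ is $\hat\sigma(\xi):=\int e^{-2\pi iy\xi}\,d\sigma(y)$. We identify integrable functions with measures and write $\sigma^{*k}$ for convolution powers.

For each $0<\delta<1/2$, fix a smooth function $\gamma\ge0$ with support in $[-\delta,\delta]$ and integral $1$. Define
\begin{equation}\label{eq:f}
g(y) \ := \ \int\gamma'(x)\cos(2\pi B^xy)\,dx,\qquad f_\delta(y) \ := \ \sum_{j\in\Z}g(B^jy).
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:sample}
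\int g(B^jy)\,d\sigma(y) \ = \ \frac12\sum_{\pm}\int\gamma'(x)\,\hat\sigma(\pm B^{x+j})\,dx.
\end{equation}
So $f_\delta$ depends on $\hat\sigma$ only near the points $\pm B^j$.

\begin{lem}\label{lem:f}
The sum $\sum_j|g(B^jy)|$ is bounded on $\R$, and $f_\delta$ is a digit function with mean $1$.
\end{lem}

\begin{proof}
The function $g$ is the Fourier transform of a smooth compactly supported function, and $g(0)=\int\gamma'=0$. Hence $|g(y)|\le C\min(|y|,|y|^{-1})$. This gives the bound, and locally uniform convergence away from $0$. Since $f_\delta$ is even and $f_\delta(By)=f_\delta(y)$, it is a digit function.

Let $q(y)=\int\gamma(x)\cos(2\pi B^xy)\,dx$. Integration by parts gives $g(B^t)=-\frac{d}{dt}q(B^t)$. Therefore
\[
\bar f_\delta \ = \ \int_{-\infty}^\infty g(B^t)\,dt \ = \ q(0)-\lim_{y\to\infty}q(y) \ = \ 1,
\]
by the Riemann--Lebesgue lemma.
\end{proof}

For example, if $\hat\sigma(\xi)=e^{-\beta|\xi|}$, then $\int f_\delta\,d\sigma$ is the average against $\gamma$ of $\log B\sum_j\beta B^{x+j}\exp(-\beta B^{x+j})$. This is the series to which \cite{InvGamma} applies Poisson summation, in the case $\alpha=1$. For a general $\sigma$ the dual series cannot be computed, so we work with the lacunary series itself.

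Let $h\ge0$ be integrable, with $m=\int h$. Set
\begin{equation}
\Sigma(h) \ := \ \{0,m\}\cup\{\Re\hat h(B^j):j\in\Z\}.
\end{equation}
This set is countable. It is also compact, because $\hat h(B^j)$ tends to $m$ as $j\to-\infty$ and to $0$ as $j\to\infty$.

\begin{prop}\label{prop:key}
Let $\lambda\in\R\setminus\Sigma(h)$. For all sufficiently small $\delta$, the functional
\begin{equation}
L(P) \ := \ \sum_{k\ge1}\frac{P^{(k)}(0)}{k!}\int f_\delta(y)\,h^{*k}(y)\,dy
\end{equation}
avoids $\lambda$.
\end{prop}

\begin{proof}
Fix $\rho>0$ smaller than the distance from $\lambda$ to $\Sigma(h)$. We begin with the localization used in the proof of Wiener's lemma (see \cite[Section 2.6]{Rud}). Let $V$ be a real even Schwartz function with $\hat V=1$ on $[-1,1]$ and $\hat V=0$ off $[-2,2]$, and let $V_R(y)=RV(Ry)$. Then $\|h-h*V_R\|_1\to0$ as $R\to\infty$, and
\[
\|h*V_R-mV_R\|_1 \ \le \ \int h(y)\,\|V(\cdot-Ry)-V\|_1\,dy \ \to \ 0\qquad\text{as } R\to0.
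\]
Take $r_+=h-h*V_R$ with $R$ large, and $r_-=h*V_R-mV_R$ with $R$ small. We obtain real functions with $\|r_\pm\|_1\le\rho$, and an integer $J\geq 1$, such that
\begin{equation}\label{eq:local}
\hat h(\xi)=\hat r_+(\xi)\ \text{ for } |\xi|\ge B^J,\qquad
\hat h(\xi)=m+\hat r_-(\xi)\ \text{ for } |\xi|\le B^{-J}.
\end{equation}
None of this depends on $\delta$. Now let $\delta$ be so small that
\begin{equation}\label{eq:delta}
|\hat h(\pm B^{x+j})-\hat h(\pm B^j)| \ \le \ \rho\qquad\text{for } |x|\le\delta,\ |j|\le J.
\end{equation}
Let $f_+$ and $f_-$ be the parts of the series \eqref{eq:f} with $j>J$ and $j<-J$. By Lemma \ref{lem:f} they are bounded and may be integrated term by term. Split $L=L_++L_-+\sum_{|j|\le J}L_j$ accordingly. We show that each piece avoids $\lambda$.

\smallskip
\emph{High frequencies.} By \eqref{eq:sample} and \eqref{eq:local}, $\int f_+h^{*k}=\int f_+r_+^{*k}=O(\rho^k)$. So Lemma \ref{lem:avoid}(1) applies to $L_+$ with $p=0$.

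\smallskip
\emph{Low frequencies.} In the same way, we may replace $h$ in $\int f_-h^{*k}$ by $r_-$ plus a point mass $m$ at the origin. Since $f_-(0)=0$, this gives
\[
\int f_-h^{*k} \ = \ \sum_{l=1}^k\binom kl m^{k-l}d_l,\qquad d_l \ := \ \int f_-r_-^{*l} \ = \ O(\rho^l).
\]
Hence $L_-(P)=\sum_{l\ge1}d_lP^{(l)}(m)/l!$, and Lemma \ref{lem:avoid}(1) applies with $p=m$.

\smallskip
\emph{The remaining frequencies.} By \eqref{eq:sample} and $\int\gamma'=0$,
\[
L_j(P) \ = \ \frac12\sum_\pm\int\gamma'(x)\Big[P\big(\hat h(\pm B^{x+j})\big)-P\big(\hat h(\pm B^j)\big)\Big]dx.
\]
By \eqref{eq:delta}, $|L_j(P)|\le\rho\|\gamma'\|_1\max_K|P'|$, where $K$ is the union of the closed discs of radius $\rho$ about $\hat h(\pm B^j)$. Both centers have real part in $\Sigma(h)$, so $K$ misses the line $\Re w=\lambda$.
\end{proof}

\section{Bounding the concentration}\label{sec:conc}

We use the notation of Theorem \ref{thm:array}. The proof of the next result sorts the mass of $Y_n$ into widely separated scales, in the spirit of concentration-compactness \cite{Lio}, and applies Proposition \ref{prop:key} at each scale that carries substantial mass.

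\begin{thm}\label{thm:rigid}
If $W_{n,j}$ converges to Benford's Law for each $j\ge1$, then $\kappa(Y_n)\to0$.
\end{thm}

\begin{proof}
The case $j=1$ gives $D(Y_n)\to0$, and so $\prob{Y_n=0}\to0$. Changing $Y_n$ on this event affects neither the hypothesis nor the conclusion, so we assume $Y_n\ne0$. Then $0<Q_n<\infty$ on $(0,1)$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. We realize the copies $Y_{n,1},Y_{n,2},\dots$ of $Y_n$ so that $|Y_{n,l}|=Q_n(U_l)$ and the pairs $(U_l,Y_{n,l})$, $l\ge1$, are independent and identically distributed.

Suppose that $\kappa(Y_n)$ does not tend to $0$. We pass to subsequences several times without changing notation.

\smallskip
\emph{Step 1: separating the scales.} Along a subsequence, $Q_n$ varies by a factor of at most $B$ on an interval whose length is bounded below. We may assume that these intervals all contain two fixed rationals. We may also assume that $Q_n(v)/Q_n(u)$ converges in $[1,\infty]$ for all rationals $0<u<v<1$. Let $\Omega$ be the union of the intervals $(u,v)$ for which this limit is finite. Then $\Omega$ is open and nonempty. For real $0<u<v<1$, compactness and the monotonicity of $Q_n$ give
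\begin{align}
&Q_n(v)/Q_n(u)\ \text{ is bounded if } [u,v]\subset\Omega,\label{eq:tight}\\
&Q_n(v)/Q_n(u)\to\infty\ \text{ if } (u,v)\not\subset\Omega.\label{eq:gap}
\end{align}

Fix a component $I_*$ of $\Omega$, and call its length $3\eta$. We choose points $0=a_0<a_1<\dots<a_r=1$ outside $\Omega$ as follows. Given $a_i<1$, let $a_{i+1}$ be the largest point of $(a_i,\min(a_i+\eta,1)]$ outside $\Omega$, if there is one. Otherwise $a_i$ is the left endpoint of a component of $\Omega$, and we let $a_{i+1}$ be its right endpoint. Two consecutive steps advance by more than $\eta$, so the process ends.

Write $I_i=(a_i,a_{i+1})$ and $m_i=a_{i+1}-a_i$. Call $I_i$ \emph{long} if $m_i>\eta$ and \emph{short} otherwise. Every long interval is a component of $\Omega$, and $I_*$ is one of them. Define measures $\nu_{n,i}$ of mass $m_i$ by
\[
\nu_{n,i}(A) \ := \ \prob{Y_{n,1}\in A,\ U_1\in I_i}.
\]

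\smallskip
\emph{Step 2: the long intervals have densities.} Let $I_i$ be long. Rescale $\nu_{n,i}$ by dividing the variable by a power of $B$ that is within a factor $B$ of the value of $Q_n$ at the midpoint of $I_i$. By \eqref{eq:tight}, the rescaled measures are tight in $\R\setminus\{0\}$. We may assume that they converge weakly to a measure $\nu_i$ of mass $m_i$ on $\R\setminus\{0\}$.

The rescaling does not change digit functions. So for every digit function $f\ge0$,
\[
\int f\,d\nu_i \ = \ \lim_n\int f\,d\nu_{n,i} \ \le \ \lim_n\E f(Y_n) \ = \ \bar f.
\]
Thus the image of $\nu_i$ under $\ell$ is dominated by Lebesgue measure. Since $\ell$ maps null sets to null sets, $\nu_i$ has a density $h_i$. A digit function $f$ is bounded and continuous away from $0$, and $\nu_i^{*k}$ has no atom. Hence
\begin{equation}\label{eq:long}
\lim_n\int f\,d\nu_{n,i}^{*k} \ = \ \int f\,h_i^{*k}\qquad(k\ge1).
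\end{equation}

\smallskip
\emph{Step 3: only the top scale matters.} Fix $j$. Let $A$ be the random set of those $l\le j$ for which $U_l$ lies in the same interval $I_i$ as $\max(U_1,\dots,U_j)$. Put $W_{n,j}'=\sum_{l\in A}Y_{n,l}$. By \eqref{eq:gap}, almost surely $Y_{n,l}/M_{n,j}\to0$ for every $l\le j$ outside $A$.

We must exclude cancellation within $W_{n,j}'$. Let $0<\epsilon<1$ and $y\in\R$. The inequality $|Y_n+y|\le\epsilon|Y_n|$ forces $|y|/(1+\epsilon)\le|Y_n|\le|y|/(1-\epsilon)$. Therefore
\[
\sup_y\prob{|Y_n+y|\le\epsilon|Y_n|} \ \le \ \log_B\frac{1+\epsilon}{1-\epsilon}+D(Y_n).
\]
Apply this to one term of a fixed subsum, conditionally on the other terms, and take a union bound over the subsum and the term. We obtain
\[
\limsup_n\prob{|W_{n,j}'|\le\epsilon M_{n,j}} \ \le \ j2^j\log_B\frac{1+\epsilon}{1-\epsilon}.
\]
As $\epsilon$ is arbitrary, $W_{n,j}/W_{n,j}'\to1$ in probability. Now use \eqref{eq:ratio}, and decompose according to the top interval $I_i$ and the size $k$ of $A$. For every digit function $f$,
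\begin{equation}\label{eq:decomp}
\bar f \ = \ \lim_n\E f(W_{n,j}') \ = \ \lim_n\sum_{i=0}^{r-1}\sum_{k=1}^j\binom jk a_i^{j-k}\int f\,d\nu_{n,i}^{*k}.
\end{equation}

\smallskip
\emph{Step 4: the contradiction.} The sets $\Sigma(h_i)$ are countable. So we can choose $\lambda$ in the open middle third of $I_*$ such that $\lambda-a_i\notin\Sigma(h_i)$ for every long $I_i$. Choose $\delta$ so small that Proposition \ref{prop:key} applies to each of the finitely many pairs $(h_i,\lambda-a_i)$. After passing to a last subsequence, the limits
\[
c_{i,k} \ := \ \lim_n\int f_\delta\,d\nu_{n,i}^{*k}
\]
exist for all $i$ and $k$, and $|c_{i,k}|\le\|f_\delta\|_\infty m_i^k$. Define
\[
L_i(P) \ := \ \sum_{k\ge1}c_{i,k}\frac{P^{(k)}(a_i)}{k!}.
\]

If $I_i$ is long, then $L_i$ avoids $\lambda$, by \eqref{eq:long} and Proposition \ref{prop:key} applied to the polynomial $P(a_i+\cdot)$. If $I_i$ is short, then $m_i\le\eta<|a_i-\lambda|$, because $a_i\notin I_*$. In this case $L_i$ avoids $\lambda$ by Lemma \ref{lem:avoid}(1). So $\sum_iL_i$ avoids $\lambda$.

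On the other hand, \eqref{eq:decomp} and Lemma \ref{lem:f} give $\sum_iL_i(w^j)=1$ for all $j\ge1$, and each $L_i$ vanishes on constants. Hence
\[
\sum_iL_i(P) \ = \ P(1)-P(0)
\]
for every polynomial $P$. Since $0<\lambda<1$, this contradicts Lemma \ref{lem:avoid}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:array}]
Let $f$ be a digit function and put $w_n(u)=f(Q_n(u))-\bar f$. These functions are uniformly bounded, and
\[
\E f(M_{n,j})-\bar f \ = \ \int_0^1ju^{j-1}w_n(u)\,du.
\]
So (2) says that $\int_0^1w_n\phi\to0$ for every $f$ and every polynomial $\phi$, while (3) says the same for every step function $\phi$. Both classes are dense in $L^1(0,1)$, so (2) and (3) are equivalent.

Next, (3) implies $\kappa(Y_n)\to0$. Otherwise, along a subsequence, $Q_n$ would map a fixed interval $(u,v)$ into an interval $(x_n,\sqrt B\,x_n]$, and then $D(Q_n(U))\ge1/2$.

Together with Theorem \ref{thm:rigid}, this shows that each of (1) and (2) implies $\kappa(Y_n)\to0$. Each also implies $\prob{Y_n=0}\to0$. It follows that for every $C>1$, the probability that two independent copies of $|Y_n|$ are within a factor $C$ of each other tends to $0$. Thus $|W_{n,j}|/M_{n,j}\to1$ in probability for fixed $j$. By \eqref{eq:ratio}, (1) and (2) are equivalent.
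\end{proof}

\section{Convergence of random walks}\label{sec:walks}

We need two lemmas relating the walk to the tail of a single step.

\begin{lem}\label{lem:tail}
Let $\delta>0$. Suppose that $X$ is not almost surely $0$, and that $\limsup_n\kappa(W_n)<10^{-4}e^{-1/\delta}$. Then $X$ is unbounded, and $T(x/2)\le(1+4\delta)T(x)$ for all large $x$.
\end{lem}

\begin{proof}
For large $x$, let $Y$ have the law of $X/x$ given $|X|\le x$, and put $m=\E Y$ and $v=\E Y^2>0$. By bounded convergence, $m,v\to0$ as $x\to\infty$. Since $T(x/2)-T(x)\le\prob{|Y|>1/2}\le4v$, it suffices to show that $v<\delta T(x)$ for all large $x$.

Suppose instead that $v\ge\delta T(x)$ along a sequence $x\to\infty$. Let $n=\lfloor1/(v+|m|)\rfloor$, which tends to infinity, and let $Z$ be a sum of $n$ independent copies of $Y$. As $t^2\ge|t|-1/4$,
\[
\E Z^2 \ = \ nv+(nm)^2-nm^2 \ \ge \ n(v+|m|)-\tfrac14-|m| \ \to \ \tfrac34.
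\]
Since $|Y|\le1$, we have $n|\E Y^k|\le1$ for every $k\ge1$. Expanding $Z^4$ over the $15$ partitions of four indices gives $\E Z^4\le15$. Hence, eventually,
\[
100\,\prob{\tfrac12\le|Z|\le10} \ \ge \ \E Z^2-\tfrac14-\tfrac{15}{100} \ \ge \ \tfrac1{10}.
\]
Given $M_n\le x$, the variable $W_n/x$ has the law of $Z$. As $nT(x)\le1/\delta$, this event has probability at least $e^{-1/\delta}-o(1)$. Five intervals of the form $(y,By]$ cover $[x/2,10x]$. So $\kappa(W_n)\ge2\cdot10^{-4}e^{-1/\delta}-o(1)$, a contradiction.
\end{proof}

The second lemma is essentially due to Darling \cite{Dar}. We include a proof that allows signs and atoms.

\begin{lem}\label{lem:darling}
If $T$ is slowly varying, then $|W_n|/M_n\to1$ in probability.
\end{lem}

\begin{proof}
Let $Q$ be the quantile function of $|X|$. If $\epsilon$ is small and $x=Q(1-\epsilon)$, then $T(x)\le\epsilon\le T(x/2)$. Hence
\begin{equation}\label{eq:quantile}
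T(Q(1-\epsilon)) \ \sim \ \epsilon\qquad(\epsilon\to0).
\end{equation}
Fix $t>0$ and let $x_n=Q(1-t/n)$. The number of $k\le n$ with $|X_k|>x_n$ is asymptotically Poisson with mean $t$. Karamata's theorem \cite[Section 1.5]{BGT} gives $\int_0^xT(y)\,dy\sim xT(x)$, so $\E[|X|;|X|\le x]=o(xT(x))$. The moduli of the other steps therefore have a sum with mean $o(x_n)$.

For fixed $C>1$, the expected number of pairs $k\neq l$ with $x_n<|X_k|\le|X_l|\le C|X_k|$ is at most
\[
n^2\,\E\big[T(|X|/2)-T(C|X|);\ |X|>x_n\big] \ = \ o\big(n^2T(x_n)^2\big) \ = \ o(1).
\]
So on the event $M_n>x_n$, the steps other than the largest sum to $o(M_n)$ in probability. The probability of this event tends to $1-e^{-t}$, and $t$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
\emph{Condition (1) implies slow variation.} A sum of $j$ independent copies of $W_n$ has the law of $W_{jn}$. So Theorem \ref{thm:rigid} applies with $Y_n=W_n$, and $\kappa(W_n)\to0$. Lemma \ref{lem:tail} now applies for every $\delta>0$, and gives $T(x/2)/T(x)\to1$.

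\smallskip
\emph{Condition (3) implies slow variation.} Let $A_x$ be the arc $\ell((x,\sqrt B\,x])$, of length $1/2$. Convergence to Benford's Law is uniform over arcs, so
\[
\prob{|X|>y,\ \ell(X)\in A_x} \ = \ \big(\tfrac12+o(1)\big)T(y)\qquad\text{for } y=x \text{ and } y=\sqrt B\,x.
\]
The two left sides differ by exactly $T(x)-T(\sqrt B\,x)$. Subtracting gives $T(x)-T(\sqrt B\,x)=o(T(x))$.

\smallskip
\emph{Conditions (2) and (3) are equivalent.} Let $f$ be a digit function, let $Q$ be the quantile function of $|X|$, and put $w(t)=f(Q(e^{-t}))$. Then $\E f(M_n)=F(n)$, where
\[
F(r) \ := \ r\int_0^\infty e^{-rt}w(t)\,dt.
\]
Since $F'(r)=O(1/r)$, convergence of $F$ along the integers is the same as convergence along the reals. For bounded $w$, Karamata's Tauberian theorem \cite[Section XIII.5]{Fel} states that $F(r)\to c$ as $r\to\infty$ if and only if $\epsilon^{-1}\int_0^\epsilon w\to c$ as $\epsilon\to0$. Substituting $u=e^{-t}$, we see that (2) is equivalent to
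\begin{equation}\label{eq:top}
\lim_{\epsilon\to0}\frac1\epsilon\int_{1-\epsilon}^1f(Q(u))\,du \ = \ \bar f\qquad\text{for every digit function } f.
\end{equation}
If $X$ is bounded, the limit on the left is $f(\|X\|_\infty)$, so \eqref{eq:top} fails. If $X$ is unbounded and $\epsilon=T(x)$, the average in \eqref{eq:top} equals $\E[f(X)\mid|X|>x]$. So \eqref{eq:top} implies (3). Conversely, (3) gives \eqref{eq:top} along the values $\epsilon=T(x)$. It also gives slow variation, and \eqref{eq:quantile} then extends the limit to all $\epsilon$.

\smallskip
Each of the three conditions is now known to imply slow variation. By Lemma \ref{lem:darling} and \eqref{eq:ratio}, conditions (1) and (2) are equivalent. Finally, slow variation gives $x^\alpha T(x)\to\infty$, so $\E|X|^\alpha=\infty$ for all $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
If (1) failed, there would be variables $Y_n$ with $\kappa(Y_n)>\eta$ and $D(W_{n,j})<1/n$ for all $j\le n$. This contradicts Theorem \ref{thm:rigid}. Part (2) follows, since a Benford variable has positive concentration.

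For (3), let $\delta=(2^\alpha-1)/4$. Apply (1) with $\eta=10^{-5}e^{-1/\delta}$ to obtain $N$ and $\epsilon<1$. Suppose that $\limsup_nD(W_n)<\epsilon$. Then $X$ is not almost surely $0$, and (1) with $W_n$ in place of $X$ gives $\kappa(W_n)\le\eta$ for all large $n$. By Lemma \ref{lem:tail}, there is an $x>0$ with $T(2^kx)\ge2^{-k\alpha}T(x)>0$ for all $k\ge0$. Hence $\E|X|^\alpha=\infty$. So we may take $c(\alpha,B)=\epsilon$.
\end{proof}

The result on paths is independent of the above. It holds because every walk stays nearly constant, in relative terms, over long stretches of time.

\begin{proof}[Proof of Theorem \ref{thm:path}]
We may assume that $X$ is not almost surely $0$. Let $\chi$ be the digit function $e^{2\pi i\ell(y)}$. Every Benford sequence $(y_k)$ satisfies $\sum_{k\le N}\chi(y_k)=o(N)$. Fix an integer $K\ge2$ such that $|\chi(1+u)-1|\le1/2$ for $|u|\le1/K$.

Let $r_n$ be a median of $\max_{k\le n}|W_k|$; it is positive for large $n$. For one choice of sign, the walk $\pm W_k$ reaches $[r_n,\infty)$ within $n$ steps with probability at least $1/4$. Applying the strong Markov property $K$ times, we find that $\tau:=\min\{k:|W_k|\ge Kr_n\}$ is at most $Kn$ with probability at least $4^{-K}$. Given this, with probability at least $1/2$ the next $n$ positions all lie within $r_n$ of $W_\tau$. In that case $|\chi(W_k)-\chi(W_\tau)|\le1/2$ for $\tau<k\le\tau+n$, and so
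\begin{equation}\label{eq:stall}
\max_{N\le(K+1)n}\Big|\sum_{k\le N}\chi(W_k)\Big| \ \ge \ \frac n4.
\end{equation}
Thus \eqref{eq:stall} has probability at least $4^{-K}/2$ for every large $n$. By Fatou's lemma, it occurs for infinitely many $n$ with at least this probability, and then $(W_n)$ is not Benford. Permuting finitely many steps changes only finitely many $W_n$, so the Hewitt--Savage zero-one law completes the proof.
\end{proof}

\section{Examples and analysis}\label{sec:examples}

We use the standard fact that if $\log_B|Y|$ has a unimodal density bounded by $\epsilon$, then $D(Y)\le\epsilon$ (see \cite{DL} for sharper bounds).

\smallskip
\emph{Walks that converge.} Let $T(x)=1/\log x$ for $x\ge e$, with signs assigned in any way. Given $|X|>x$, the variable $\log|X|$ has a decreasing density bounded by $1/\log x$. So \eqref{eq:tailBenford} holds, and $W_n$ converges to Benford's Law in every base. By Theorem \ref{thm:path}, its path is nevertheless almost surely not Benford. If we round $|X|$ down to a power of $B$, the tail remains slowly varying but \eqref{eq:tailBenford} fails. Slow variation alone is therefore not enough.

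\smallskip
\emph{Walks that are Benford at one time.} Let $U$ be uniform on $(0,1)$ and let $\cE$ be an independent standard exponential variable. Then $B^U\cE$ is Benford. It is a mixture of exponentials, and so is infinitely divisible by the Goldie--Steutel theorem \cite{Ste}. Thus for each $n$ there is a positive $X$ for which $W_n$ is exactly Benford. This is why Theorem \ref{thm:rigid} has to use several sums at once.

\smallskip
\emph{The inverse gamma family.} Let $Y_n$ be inverse gamma with shape $\alpha_n$ and any scale. The density of $\log Y_n$ is unimodal, with maximum $\alpha_n^{\alpha_n}e^{-\alpha_n}/\Gamma(\alpha_n)$. Conditioning on a range $(u,v)$ of percentiles keeps it unimodal and multiplies this bound by $1/(v-u)$. So the conditions of Theorem \ref{thm:array} hold if $\alpha_n\to0$. Conversely, $\log Y_n$ has variance $\sum_{k\ge0}(\alpha_n+k)^{-2}$, so $\kappa(Y_n)\to0$ forces $\alpha_n\to0$. The regime of small $\alpha$ found in \cite{InvGamma} is therefore exactly the one in which Benford behavior survives addition.

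\smallskip
\emph{The size of the deviation.} The failure of convergence can be far too small to detect. Take $B=10$ and $\alpha=1/10$. The leading Fourier coefficient gives a deviation of about $1.5\cdot10^{-3}$ for one inverse gamma variable, and a limiting deviation of about $4\cdot10^{-17}$ for the sums. Theorem \ref{thm:positive} shows that no nonnegative step with such a tail does better by more than a factor depending on the base. We do not know whether a lower bound of order $\Lambda(\alpha)$ holds for steps of both signs; there we have only Corollary \ref{cor:finite}(3).

\appendix

\section{Bounding the deviation in the special case $X\ge0$}\label{app:positive}

We prove Theorem \ref{thm:positive}. If $X=0$ almost surely then $D(W_n)=1$, so we exclude this case. For nonnegative steps, the inverse gamma distribution turns sums into maxima. This device is classical in the study of stable laws (see \cite{SS}).

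Let $\cE$ be a standard exponential variable, independent of the walk. Given $W_n>0$, the quotient $W_n/\cE$ is inverse gamma with shape $1$ and scale $W_n$. So for $x>0$,
\begin{equation}\label{eq:summax}
\prob{W_n/\cE\le x} \ = \ \E e^{-W_n/x} \ = \ e^{-n\psi(x)},\qquad\psi(x) \ := \ -\log\E e^{-X/x}.
\end{equation}
The function $\psi$ is a decreasing bijection from $(0,\infty)$ onto $(0,t_*)$, where $t_*=-\log\prob{X=0}\in(0,\infty]$. Put $\psi^{-1}(t)=0$ for $t\ge t_*$. Then $W_n/\cE$ has the law of $\psi^{-1}(\cE/n)$.

Let $\theta(y)=1$ if $\ell(y)\in[0,1/2)$, let $\theta(y)=-1$ if $\ell(y)\in[1/2,1)$, and let $\theta(0)=0$. Define
\[
s(t) \ := \ \theta(\psi^{-1}(t)),\qquad F(r) \ := \ r\int_0^\infty e^{-rt}s(t)\,dt.
\]
Then $F(n)=\E\,\theta(W_n/\cE)$. Conditioning on $\cE$ gives
\begin{equation}\label{eq:FD}
|F(n)| \ \le \ 2D(W_n).
\end{equation}

\begin{proof}[Proof of part (1): the lower bound]
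We compare $s$ with a sinusoid and count zeros, as in the theory of $n$-widths \cite{Pin}. We need Laguerre's rule of signs \cite[Part V, Chapter 1]{PS}: if a piecewise continuous function on a compact interval is not almost everywhere zero and changes sign at most $q$ times, then its Laplace transform has at most $q$ real zeros.

Fix $\omega>2\pi/(\alpha\log B)$, and suppose that $\limsup_n|F(n)|<|\Gamma(1+i\omega)|$. Since $|F'(r)|\le2/r$, the same holds as $r\to\infty$ through the reals. For a large integer $N$, let $t_0=\psi(B^N)$ and $t_1=\psi(1)$. As $\alpha<1$,
\[
1-\E e^{-X/x} \ = \ \int_0^\infty e^{-u}T(ux)\,du \ = \ O(x^{-\alpha}),
\]
so $t_0=O(B^{-\alpha N})$. Consider
\[
H(r) \ := \ r\int_{t_0}^{t_1}e^{-rt}\big(s(t)-\cos(\omega\log t)\big)\,dt.
\]
On $(t_0,t_1)$ the function $s$ takes the values $\pm1$ and changes sign $2N-1$ times. The integrand has the sign of $s$ except at finitely many points. So $H$ has fewer than $2N$ positive zeros.

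On the other hand, extending the integral to $(0,\infty)$ gives
\[
\Big|H(r)+\Re\big(\Gamma(1+i\omega)r^{-i\omega}\big)\Big| \ \le \ |F(r)|+2rt_0+2e^{-rt_1}.
\]
There are $r_0,c>0$, independent of $N$, such that the right side is less than $|\Gamma(1+i\omega)|$ for $r_0\le r\le cB^{\alpha N}$. In this range $H$ alternates in sign at the successive extrema of $\Re(\Gamma(1+i\omega)r^{-i\omega})$. So $H$ has at least $N\omega\alpha\log B/\pi-O(1)$ positive zeros. This exceeds $2N$ for large $N$, a contradiction.

By \eqref{eq:FD}, $2\limsup_nD(W_n)\ge|\Gamma(1+i\omega)|$. Now let $\omega$ decrease to $2\pi/(\alpha\log B)$.
\end{proof}

\begin{proof}[Proof of part (2): inverse gamma steps]
Here $T(x)\sim\beta^\alpha x^{-\alpha}/\Gamma(\alpha+1)$. By \cite[Section XIII.6]{Fel}, a constant multiple of $n^{-1/\alpha}W_n$ converges in law to the positive stable variable $Z$ with $\E e^{-tZ}=e^{-t^\alpha}$. Since $Z$ has no atoms and $D$ is scale invariant, $D(W_n)\to D(Z)$.

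As in \eqref{eq:summax}, $Z/\cE$ has the law of $\cE^{-1/\alpha}$. Writing $b=2\pi/\log B$ and taking imaginary moments, we get
\[
c_k \ := \ \E e^{2\pi ik\ell(Z)} \ = \ \frac{\Gamma(1-ikb/\alpha)}{\Gamma(1-ikb)}.
\]
We now use $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, as in \cite{CLM,InvGamma}. For $k\ge1$ it gives
\[
|\Gamma(1-ikb/\alpha)|^2 \ \le \ k\,e^{-\pi(k-1)b/\alpha}\Lambda(\alpha)^2,\qquad|\Gamma(1-ikb)|^2 \ \ge \ 2\pi kb\,e^{-\pi kb}.
\]
Since $1/\alpha\ge2$, we obtain $|c_k|\le\Lambda(\alpha)e^{-\pi b(k-2)/2}/\sqrt{2\pi b}$. So $\ell(Z)$ has a density with an absolutely convergent Fourier series. Integrating this series over an arc yields
\[
D(Z) \ \le \ \frac2\pi\sum_{k\ge1}\frac{|c_k|}{k} \ \le \ C_B\Lambda(\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (3): exactly Benford times]
The Laplace transform $F(z)/z$ is bounded and analytic for $\Re z>1/2$. It is not identically zero, because $|s|=1$ on $(0,t_*)$. By \eqref{eq:FD}, it vanishes at every $n$ for which $W_n$ is Benford. The Blaschke condition for a half-plane shows that the sum of $1/n$ over these $n$ is finite.
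\end{proof}

\end{document}
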